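# A Cubic Barrier for In-Context Gradient Descent, and How Feed-Forward Layers Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers that alternate linear self-attention with bilinear feed-forward layers can run gradient descent, or block-coordinate descent, on a polynomial regression loss in context. We ask whether depth then drives the in-context learning loss to zero once the prompt determines the target. For Gaussian inputs, the answer changes at degree three. On quadratics, optimally tuned gradient descent converges, although no faster than a power of $1/\log L$ at depth $L$. For degree $p\ge3$ and $n$ examples, the best loss over all depths and step sizes is positive and equals
$$\exp\Big(-(1+o(1))\,\frac{(p!\,n)^{1/p}}{2\cos(\pi/p)}\Big).$$
We also find the exact exponent at every depth of order $n^{1/p}$. For homogeneous targets, the corresponding floor holds for every linear-attention network on the target's features, whatever its weights. We then show that feed-forward layers can remove the floor in two ways. They can damp unusually large examples, which restores exponential convergence. They can also present the features a few at a time: block-coordinate descent reaches arbitrarily small loss where full gradient descent cannot, but only with highly unbalanced step sizes.

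## 1 Introduction

In *in-context learning* (ICL), a model receives examples $(x_i,f(x_i))$ of an unknown function and predicts $f(x_{\mathsf{query}})$ without changing its weights (Garg et al., 2022). A leading explanation is that each attention layer takes one step of gradient descent on a regression loss (von Oswald et al., 2023; Ahn et al., 2023).

Sun, Jadbabaie and Azizan (2025) extended this explanation to polynomials of Gaussian inputs. In their *bilinear Transformer*, gated feed-forward layers compute monomials, and *linear self-attention* (LSA) performs descent on the coefficients. A wide model takes full gradient steps, and a narrow one cycles through blocks of monomials. Their results for deep models identify the algorithm being run but do not bound its loss. This leaves a basic question:

> *When the prompt determines the target exactly, does running this algorithm for more layers bring the ICL loss to zero?*

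On any one such prompt, gradient descent converges if its steps are small enough. However, the step sizes are weights of the network, so a single schedule must serve all prompts. A rare large input makes the iteration unstable, and the resulting error grows with depth. We show that for cubics no schedule can balance this error against progress on typical prompts.

### 1.1 Our contributions

- In Section 3.1, we determine the exact exponent of the optimal loss of in-context gradient descent as a function of depth. For degree $p\ge3$, it saturates at depth of order $n^{1/p}$. Quadratics are the borderline case.
- In Section 3.2, we prove a sharp floor for *all* LSA networks that receive exactly the features of a homogeneous target. Thus a feed-forward layer that spans the target class is not sufficient, even with unlimited attention depth.
- In Section 4.1, we identify a second role for feed-forward layers. Logarithmically many of them can reweight the examples so that the floor disappears.
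- In Section 4.2, we show that the block-coordinate construction of Sun et al. has a floor under every balanced schedule, yet reaches arbitrarily small loss under an unbalanced one.

### 1.2 Related works

For linear targets, Gatmiry et al. (2024a) characterize optimal looped LSA models at depth $O(\log n)$, Gatmiry et al. (2024b) bound the necessary depth in terms of a bounded range of covariance eigenvalues, and Bordelon et al. (2025) derive depth scaling laws. For nonlinear targets, Hsu et al. (2026) and Ching et al. (2026) construct Transformers that perform polynomial and local polynomial regression. The limitations of LSA found by Sun et al. (2025) and Letey et al. (2026) come from features that the model lacks. In our lower bounds, every feature of the target is present and the Bayes loss is zero. We know of no earlier depth-independent floor for in-context descent in this setting.

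Choosing step sizes for a random quadratic objective is an extremal problem for polynomials (Pedregosa and Scieur, 2020). Our threshold is an instance of Krein's condition for an indeterminate moment problem, which also governs the cube of a Gaussian (Berg, 1988). Related obstructions appear in polynomial chaos (Ernst et al., 2012) and agnostic learning (Bun and Steinke, 2015).

Several of our tools are borrowed. Lemma 7 is classical potential theory for exponential weights (Saff and Totik, 1997), written with the integral representation of Buyarov and Rakhmanov (1999). Our tail estimate uses a standard truncation (Nagaev, 1979). The damping in Section 4.1 is modeled on weighted least squares (Cohen and Migliorati, 2017). The pairing of tiny and huge steps in Section 4.2 resembles approximate computation by matrix products (Bringmann et al., 2018).

## 2 Problem Setting

### 2.1 In-context learning

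Fix $d\ge1$ and $p\ge2$. The target space $V$ is either $\mathcal P_p$, the polynomials on $\mathbb R^d$ of degree at most $p$, or $\mathcal H_p$, the homogeneous polynomials of degree $p$. Let $m=\dim V$. The target $f\in V$ has independent $\mathcal N(0,1)$ monomial coefficients. The inputs $x_1,\dots,x_n,x_{\mathsf{query}}$ are independent $\mathcal N(0,I_d)$, and $y_i=f(x_i)$. We write $X=(x_1,\dots,x_n)\in\mathbb R^{nd}$. The prompt $Z\in\mathbb R^{(\bar d+1)\times(n+1)}$ has columns $(1,x_i,\mathbf 0,y_i)$, with the query's label replaced by zero.

Let $\phi:\mathbb R^d\to\mathbb R^m$ list a basis of $V$ that is orthonormal under the Gaussian measure. Then $f=\langle w,\phi\rangle$ for a nondegenerate Gaussian vector $w$. Put
$$S=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top .$$
If $n\ge m$, then $S$ is almost surely invertible, and the prompt determines $f$.

By rotation invariance, $|\phi(x)|^2$ is a polynomial of degree $p$ in $|x|^2$. Let $\kappa$ be its leading coefficient. The Hermite basis gives $\kappa=1/p!$ for $\mathcal P_p$, and $\kappa=m/\mathbb E|x|^{2p}$ for $\mathcal H_p$. Our results are stated on the scale
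$$N=\tfrac12\,(n/\kappa)^{1/p}.$$

### 2.2 Transformer architecture

We use the layers of Sun et al. (2025):
$$\mathsf{attn}(Z)=Z+\tfrac1n\mathbf PZ\,\mathrm{diag}(I_n,0)\,Z^\top\mathbf QZ,$$
$$\mathsf{bilin}(Z)=Z+\big(\mathrm{diag}(\mathbf W_0,0)Z\big)\odot\big(\mathrm{diag}(\mathbf W_1,0)Z\big).$$
A **linear Transformer** is a stack of attention layers. A **bilinear Transformer** is a stack of blocks $\mathsf{attn}\circ\mathsf{bilin}$.

### 2.3 In-context learning objective

The prediction $\hat y$ is the bottom-right entry of the output, and the loss is $\mathcal L=\mathbb E(\hat y+f(x_{\mathsf{query}}))^2$.

Suppose that the columns carry the features $\phi$ and that layer $\ell$ has $\mathbf P=\mathrm{diag}(\mathbf 0,1)$ and $\mathbf Q=\mathrm{diag}(-\Gamma_\ell,0)$, with $\Gamma_\ell$ symmetric. The context labels and the query error after layer $\ell$ are then values of $\langle w_\ell,\phi\rangle$, where $w_0=w$ and $w_\ell=(I-\Gamma_\ell S)w_{\ell-1}$. Hence
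$$\mathcal L\asymp\mathbb E\|M\|_F^2,\qquad M=(I-\Gamma_LS)\cdots(I-\Gamma_1S),\tag{1}$$
with constants depending only on $d$ and $p$. The same formula holds in the monomial basis.

## 3 The Limits of Depth

### 3.1 The optimal loss of gradient descent

By *gradient descent* we mean $\Gamma_\ell=\eta_\ell I$ in the orthonormal basis. This is preconditioning by the inverse feature covariance, the choice singled out in Theorem 5 of Sun et al. Other preconditioners are treated in Section 4.2. Let $\mathcal L_{\mathsf{GD}}(n,L)$ be the infimum of the loss over $\eta_1,\dots,\eta_L\in\mathbb R$, and let $\mathcal L_{\mathsf{GD}}(n,\infty)=\inf_L\mathcal L_{\mathsf{GD}}(n,L)$. With $\mathrm B$ the beta function, define
$$\beta=2\,\mathrm B\big(\tfrac1p,\tfrac12\big),\qquad \Psi_p(\lambda)=4\int_0^\lambda\operatorname{arcsinh}\big((\beta u)^{-p/2}\big)\,du .$$

**Theorem 1.** *Let $V$ be $\mathcal P_p$ or $\mathcal H_p$. If $n\to\infty$ and $L/N\to\lambda\in(0,\infty]$, where $L=\infty$ is allowed, then*
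$$-\frac1N\log\mathcal L_{\mathsf{GD}}(n,L)\longrightarrow\Psi_p(\lambda).$$
*Moreover, $\Psi_2(\infty)=\infty$, whereas $\Psi_p(\infty)=1/\cos(\pi/p)$ for $p\ge3$.*

For $V=\mathcal P_3$, the best loss at any depth is therefore $\exp(-(1+o(1))(6n)^{1/3})$. The lower bound also covers momentum methods with fixed coefficients, and the upper bound uses only step sizes in $(0,1)$.

To interpret the formula, note that up to a factor $e^{o(N)}$, for finite $\lambda$,
$$e^{-N\Psi_p(\lambda)}\approx\prod_{\ell=1}^L\Big(\frac{\sqrt{\tau_\ell}-1}{\sqrt{\tau_\ell}+1}\Big)^2,\qquad\tau_\ell=1+(\beta\ell/N)^p .$$
Thus layer $\ell$ gains as much as one accelerated step on a problem with condition number $\tau_\ell$. The infinite product is positive exactly when $\sum_\ell\ell^{-p/2}$ converges.

The proof, given in Appendix A, has two steps.

*Step 1:* One outlying input creates an eigenvalue of $S$ near $1+t$ with probability about $e^{-Nt^{1/p}}$. The error is a polynomial in $t$ that equals $1$ at $t=-1$, and such a polynomial cannot be too small against this weight.

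*Step 2:* A product of Chebyshev polynomials on nested intervals matches this bound, and no other kind of prompt contributes more.

Quadratics have no floor, but they require a very large depth.

**Proposition 2.** *Let $V=\mathcal P_2$ and fix $n\ge m$. Then $\mathcal L_{\mathsf{GD}}(n,L)\to0$ as $L\to\infty$. However, there are $c,C>0$, depending on $n$ and $d$, such that $\mathcal L_{\mathsf{GD}}(n,L)\ge c(\log L)^{-C}$ for all $L\ge3$.*

The proof is in Appendix B.

### 3.2 A floor for all attention weights

Deep linear Transformers can run algorithms much faster than gradient descent, so one might expect other weights to avoid the floor. For homogeneous targets, they do not.

**Theorem 3.** *Let $V=\mathcal H_p$ with $p\ge3$, and let $n>m$. Give the columns $(\phi(x_i),\mathbf 0,y_i)$ to a linear Transformer. Let $\mathcal L_{\mathsf{lin}}(n)$ be the infimum of its loss over all depths, embedding dimensions, numbers of heads and weights. Then $\mathcal L_{\mathsf{lin}}(n)>0$, and as $n\to\infty$,*
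$$\mathcal L_{\mathsf{lin}}(n)=\exp\Big(-(1+o(1))\frac{N}{\cos(\pi/p)}\Big).$$

Gradient descent therefore attains the best exponent of any such network. The proof, in Appendix C, compares two targets whose Gram matrices coincide when one input is given a suitable *complex* length. The network is a polynomial in the Gram matrix, so its failure at that point forces an error on real prompts.

## 4 Removing the Floor with Feed-Forward Layers

Theorem 3 shows that the feed-forward layers must supply something beyond the features of the target. We describe two possibilities.

### 4.1 Damping large examples

Noiseless regression has the same solution under any positive weighting of the examples. If the keys are $\omega(x)\phi(x)$ and $\omega|\phi|^2$ is bounded, a constant step size is stable. No nonzero polynomial $\omega$ has this property. However, $J$ bilinear layers can achieve it on a ball of radius exponential in $J$, with mild growth outside.

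**Theorem 4.** *Let $V$ be $\mathcal P_p$ or $\mathcal H_p$. For all $n,L\ge2$, there is a bilinear Transformer with $\bar d=2m+d+O(1)$ and $L+O(\log(nL))$ blocks such that*
$$\mathcal L\le C\big(e^{-cL}+e^{-cn}\big),$$
*where all constants depend only on $d$ and $p$. For fixed $n\ge m$, its loss tends to zero as $L\to\infty$.*

The construction is in Appendix D.

### 4.2 Block-coordinate descent

Let $V=\mathcal P_p$, and work in the monomial basis. For a set $b$ of monomials, let $I_b$ be the corresponding diagonal $0/1$ matrix. A block-coordinate step is (1) with $\Gamma_\ell=\eta_\ell I_{b_\ell}$. The Transformer in Corollary 8 of Sun et al. has $\bar d=2d+1$ and cycles through blocks of the form
$$b_0=\{1,x[1],\dots,x[d]\},\qquad b_g=b_0\cup\{x[1]g,\dots,x[d]g\},$$
where $g$ is a monomial of degree between $1$ and $p-1$. The cycle includes $b_0$ and $b_{x[1]}$ and covers every monomial. We call it the *standard cycle*.

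We say that a schedule is *$\Lambda$-balanced* if it satisfies two conditions.

- Each step is $\Gamma_\ell=\eta_\ell H_\ell$, where $\eta_\ell\in\mathbb R$, $\Lambda^{-1}I_{b_\ell}\preceq H_\ell\preceq I_{b_\ell}$, and $b_\ell$ contains a nonconstant monomial.
- The steps can be partitioned into groups of size at most $\Lambda$. Each group has a *leading* step, whose block contains a monomial of degree $p$ and whose $|\eta_\ell|$ is at least $1/\Lambda$ times the largest in the group.

This includes full gradient descent with any fixed positive definite preconditioner, or with layer-dependent ones of bounded condition number. It also includes the standard cycle with one arbitrary step size per pass.

**Theorem 5.** *Let $p\ge3$. For every $n$ and $\Lambda\ge1$, there is $c=c(d,p,n,\Lambda)>0$ such that every $\Lambda$-balanced schedule, of any length, has loss at least $c$.*

The factors in (1) no longer commute, so the proof in Appendix E works with their determinants. Without balance, the conclusion reverses.

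**Theorem 6.** *For every $d$ and $p$, there is $n_0$ with the following property. For each $n\ge n_0$ and $\varepsilon>0$, some finite sequence of deterministic real step sizes along the standard cycle has loss below $\varepsilon$.*

Thus the narrow model achieves what full gradient descent cannot. The proof, in Appendix F, uses the blocks of degree at most two, whose tails are light enough for polynomial approximation.

*Step 1:* Tiny and huge steps on these blocks test whether an eigenvalue of the affine Gram matrix lies in a given interval.

*Step 2:* Chaining $d+1$ tests on disjoint intervals bounds every input in the prompt. The high-degree coordinates are updated only when all tests succeed. A fixed schedule thereby simulates step sizes that depend on the prompt.

## 5 Conclusion and Future Work

A Transformer can implement an algorithm that is convergent on each prompt for suitable step sizes, and still have a loss that no depth removes. For polynomials of Gaussian inputs, this happens from degree three onward. Feed-forward layers remove the obstruction by measuring the size of the inputs. Theorems 5 and 6 also bear on the question of Sun et al. about allocating features across layers: the allocation of steps among blocks can decide whether the loss vanishes at all.

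Our results concern expected loss, noiseless labels, and fixed $d$ and $p$. The floor is small when $n$ is large, and it is caused by rare prompts. Theorem 6 gives no bound on depth and uses very large steps of both signs. It remains open how many layers it requires, and whether positive or bounded steps suffice.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $c,C>0$ may change from line to line and never depend on the depth or the schedule.

### A.1 A weighted polynomial inequality

Let $G_\rho$ be the Green function of $\mathbb C\setminus[0,\rho]$ with pole at infinity. It is nonnegative, decreases as $\rho$ grows, and vanishes on $[0,\rho]$. On the rest of the real line,
$$G_\rho(t)=2\operatorname{arccosh}\sqrt{t/\rho}\quad(t\ge\rho),\qquad G_\rho(-t)=2\operatorname{arcsinh}\sqrt{t/\rho}\quad(t\ge0).$$
For finite $\lambda>0$, put
$$\rho(u)=(\beta u)^p,\qquad U(z)=2\int_0^\lambda G_{\rho(u)}(z)\,du .$$
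The function $U$ is continuous, is harmonic off $[0,\rho(\lambda)]$, and equals $2\lambda\log|z|+O(1)$ at infinity. Also $U(-1)=\Psi_p(\lambda)$. For $t\ge0$,
$$2\int_0^\infty G_{\rho(u)}(t)\,du=\frac{4t^{1/p}}\beta\int_0^1\operatorname{arccosh}(v^{-p/2})\,dv=\frac{4t^{1/p}}\beta\int_0^\infty(\cosh y)^{-2/p}dy=t^{1/p}.$$
Therefore
$$U(t)\le t^{1/p}\text{ for }t\ge0,\quad\text{with equality on }[0,\rho(\lambda)].\tag{2}$$
Similarly, $\Psi_p(\infty)=\frac4\beta\int_0^\infty(\sinh y)^{-2/p}dy$. This diverges for $p=2$. For $p\ge3$, the reflection formula gives
$$\Psi_p(\infty)=\frac{\mathrm B(\frac1p,\frac12-\frac1p)}{\mathrm B(\frac1p,\frac12)}=\frac{\Gamma(\frac12-\frac1p)\Gamma(\frac12+\frac1p)}\pi=\frac1{\cos(\pi/p)}.$$

**Lemma 7.** *Fix $\theta>-1$ and $\lambda_0>0$. There is $c>0$ such that, whenever $A>0$, $L/A\ge\lambda_0$, and $Q$ is a real polynomial of degree at most $L$ with $Q(-1)=1$,*
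$$\int_0^\infty Q(t)^2\,t^\theta e^{-At^{1/p}}dt\ge c\,e^{-A\Psi_p(L/A)}.$$

*Proof.* Take $\lambda=L/A$ and $\rho=\rho(\lambda)$. Let $h(t)\,dt$ be the harmonic measure of $\widehat{\mathbb C}\setminus[0,\rho]$ seen from $-1$. The function $2\log|Q|-AU$ is subharmonic off $[0,\rho]$ and bounded above near infinity. By (2),
$$-A\Psi_p(\lambda)\le\int_0^\rho\log\big(Q(t)^2e^{-At^{1/p}}\big)h(t)\,dt .$$
By Jensen's inequality, the logarithm of the integral in the lemma is then at least
$$-A\Psi_p(\lambda)+\theta\int h\log t-\int h\log h .$$
The map $s=t/(1+t)$ sends $-1$ to infinity, so it sends $h$ to the arcsine law on $[0,\ell]$, where $\ell=\rho/(1+\rho)$. Since $dt/ds\ge1$, the entropy $-\int h\log h$ is at least the arcsine entropy $\log(\pi\ell/4)$. Moreover, $\log t=\log s-\log(1-s)$ has mean between $\log(\ell/4)$ and $0$. Finally, $\ell$ is bounded below in terms of $\lambda_0$. ∎

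We also use the area formula in the following form. Suppose that $r$ has density $\chi$ and that $g$ is locally Lipschitz, with $|g'|\le D$ for a positive function $D$. Then the law of $g(r)$ dominates the measure
$$\sum_{r:\,g(r)=s}\frac{\chi(r)}{D(r)}\,ds.\tag{3}$$

### A.2 Lower bound on the loss

By (1), the loss is comparable to $\mathbb E\operatorname{tr}q(S)^2$, where $q(s)=\prod_\ell(1-\eta_\ell s)$. We use only that $q(0)=1$ and $\deg q\le L$.

Fix $\delta\in(0,1)$. Write $x_1=ru$ with $|u|=1$, and $S=S'+\frac1n\phi(ru)\phi(ru)^\top$. For large $n$, the event $\|S'-I\|\le\delta$ has probability at least $1/2$. Condition on $u$ and on such an $S'$. The function $g(r)=\lambda_{\max}(S)$ satisfies
$$\big|g(r)-1-|\phi(ru)|^2/n\big|\le\delta,\qquad|g'(r)|\le D(r):=C(1+r)^{2p}.$$
For large $n$ and every $t\ge0$, the equation $g(r)=(1+2\delta)(1+t)$ has a solution by continuity. Every solution obeys
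$$\delta n\le|\phi(ru)|^2\le n\big((1+2\delta)t+3\delta\big).$$
In particular, $r\to\infty$ with $n$, uniformly in $t$. Since $\chi(r)\propto r^{d-1}e^{-r^2/2}$ and $|\phi(ru)|^2\sim\kappa r^{2p}$, for large $n$ we have
$$\frac{\chi(r)}{D(r)}\ge\exp\Big(-\frac{1+\delta}2\big(|\phi(ru)|^2/\kappa\big)^{1/p}\Big)\ge\exp\big(-At^{1/p}-2(3\delta)^{1/p}N\big),$$
where $A=(1+\delta)(1+2\delta)N$. Apply (3) and Lemma 7 to $Q(t)=q((1+2\delta)(1+t))$. This gives
$$\mathbb E\operatorname{tr}q(S)^2\ge c\exp\big(-A\Psi_p(L/A)-2(3\delta)^{1/p}N\big).$$
Letting $n\to\infty$ and then $\delta\to0$ proves the lower bound. For $\lambda=\infty$, use $\Psi_p\le\Psi_p(\infty)$, which makes the bound uniform in the depth.

### A.3 Upper bound on the loss

The optimal loss is nonincreasing in $L$, so it suffices to treat finite $\lambda$. Fix $\varepsilon\in(0,1/2)$ and an integer $J$. Put $h=\lambda/J$ and $k=\lfloor(1-\varepsilon)Nh\rfloor$. With $T_k$ the Chebyshev polynomial, define
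$$Q(t)=\prod_{j=1}^JT_k\Big(1-\frac{2t}{\rho(jh)}\Big),\qquad q(s)=\frac{Q(s-1)}{Q(-1)}.$$
For large $n$, $\deg q\le L$. All zeros of $q$ lie in $(1,\infty)$ and $q(0)=1$, so $q$ is realized by step sizes in $(0,1)$.

For real $t$, we have $|T_k(1-2t/\rho)|\le e^{kG_\rho(t)}$. At $t=-1$, the left side is at least half the right side. Since $G_\rho$ decreases in $\rho$, comparing sums with integrals gives
$$Q(t)^2\le e^{(1-\varepsilon)NU(t)}\quad(t\in\mathbb R),\qquad Q(-1)^2\ge e^{(1-2\varepsilon)N\Psi_p(\lambda)},\tag{4}$$
provided that $J$, and then $n$, are large. It remains to prove that $\mathbb E\operatorname{tr}Q(S-I)^2\le e^{o(N)}$. Fix $\delta\in(0,1)$.

*Lower tail of the spectrum.* Choose $R$ with $\mathbb E[\phi\phi^\top;|x|\le R]\succeq(1-\delta/2)I$. Hoeffding's inequality, applied to the truncated entries, shows that the event $E=\{\lambda_{\min}(S)\ge1-\delta\}$ fails with probability at most $Ce^{-cn}$.

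*Upper tail of the spectrum.* Let $\xi_i=|\phi(x_i)|^2$, which has mean $m$, and let $Y=(\operatorname{tr}S-m-\delta)_+$. For $a=\frac12(1-\frac\varepsilon4)\kappa^{-1/p}$, the moment $\mathbb E(1+\xi_1^2)e^{a\xi_1^{1/p}}$ is finite. Given $t\ge\delta$, put $y=nt$ and $\theta=ay^{1/p-1}$. If $\xi_1\le y$, then $\theta\xi_1\le a\xi_1^{1/p}$. Hence, for large $n$ and uniformly in $t\ge\delta$,
$$\mathbb E[e^{\theta\xi_1};\xi_1\le y]\le1+\theta m+C\theta^2\le e^{\theta(m+\delta)}.$$
A union bound for $\max_i\xi_i>y$ and Chernoff's bound for the remaining case give
$$\Pr(Y>t)\le Cn\,e^{-ay^{1/p}}=Cn\,e^{-(1-\varepsilon/4)Nt^{1/p}}.$$
Integrating this tail yields
$$\mathbb E\,e^{(1-\varepsilon/2)NY^{1/p}}\le e^{N\delta^{1/p}}+Cn.\tag{5}$$

On $E$, the spectrum of $S-I$ lies in $[-\delta,Y+m\delta]$. By (2), (4) and (5), this event contributes at most
$$m\,e^{N(U(-\delta)+(m\delta)^{1/p})}\big(e^{N\delta^{1/p}}+Cn\big).$$
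Off $E$, the spectrum lies in $[-1,Y+m]$. By Hölder's inequality and (5), the contribution is at most $e^{CN-cn}$, which tends to zero because $N=o(n)$. Since $U(-\delta)\to0$ as $\delta\to0$, we obtain $\mathbb E\operatorname{tr}Q(S-I)^2\le e^{o(N)}$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix B. Proof of Proposition 2

For $y\ge0$, we have $|1-y|\le\cosh\sqrt{2y}$, and therefore
$$|T_k(1-y)|\le e^{k\sqrt{2y}}.\tag{6}$$

**Lemma 8.** *Let $K$ be a random positive semidefinite operator on a finite-dimensional inner product space, with $\mathbb Ee^{c\|K\|^{1/2}}<\infty$ for some $c>0$. For each $1\le s<\infty$, the orthogonal projection onto $\ker K$ is an $L^s$ limit of finite products $\prod_\ell(I-\eta_\ell K)$ with deterministic $\eta_\ell>0$.*

*Proof.* Let $\mathcal C$ be the $L^s$ closure of these products, and let $0<\tau\le c/(2s)$. The polynomial $T_k(1-\tau^2t/(2k^2))$ equals $1$ at zero and has positive zeros. It converges to $\cos(\tau\sqrt t)$ and, by (6), is bounded by $e^{\tau\sqrt t}$ for $t\ge0$. By dominated convergence, any finite product times $\cos(\tau\sqrt K)$ lies in $\mathcal C$. The cosine is bounded, so multiplication by it preserves $\mathcal C$. Thus $\mathcal C$ contains all powers of $\cos(\tau\sqrt K)\cos(\tau\sqrt{K/2})$. Because $\sqrt2$ is irrational, these powers converge boundedly to the projection. ∎

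For $p=2$, we have $\|S\|\le C(1+|X|^4)$, and $S$ is almost surely invertible. Lemma 8 and (1) show that the loss tends to zero.

For the lower bound, write $X=R\Theta$ with $|\Theta|=1$. Restrict $\Theta$ to a set of positive probability on which $S(\Theta)\succeq cI$. Scaling the inputs multiplies each monomial by $1$, $R$ or $R^2$. Hence the ordered eigenvalues of $S(R\Theta)$ are comparable to the ordered list of $1,R^2,R^4$, with multiplicities $1,d,\binom{d+1}2$. Their derivatives in $R$ are at most $C(1+R)^3$ in absolute value.

The second largest eigenvalue is comparable to $R^2$ for $R\le1$ and tends to infinity with $R$. The largest is comparable to $R^4$ for $R\ge1$. Apply (3) to the former for bounded $s$, and to the latter for large $s$. This gives
$$\mathbb E\operatorname{tr}q(S)^2\ge c\int_0^\infty q(s)^2s^Ce^{-C\sqrt s}ds .$$
Substitute $s=\epsilon(1+t)$ with $\epsilon=(\log L)^{-2}$, and keep only $t\ge0$. Lemma 7, with $A=C\sqrt\epsilon$, bounds the integral below by $c\,\epsilon^{C+1}e^{-A\Psi_2(L/A)}$. Since $\Psi_2(\lambda)\le C\log(2+\lambda)$, the exponent is bounded. ∎

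## Appendix C. Proof of Theorem 3

The upper bound follows from Theorem 1.

An attention layer multiplies every column by $I+\sum_j\mathbf P_jG\mathbf Q_j$, where $j$ ranges over the heads and $G$ is the current normalized Gram matrix of the context columns. Apart from zero padding, the initial Gram matrix is
$$G_w=\begin{bmatrix}S&Sw\\w^\top S&w^\top Sw\end{bmatrix}.$$
By induction, $\hat y=\langle F(G_w),\phi(x_{\mathsf{query}})\rangle$ for a polynomial map $F$. Thus $\mathcal L=\mathbb E|F(G_w)+w|^2$.

Write $x_1=ru$ with $|u|=1$, and condition on $u,x_2,\dots,x_n$. The matrix $S'=\frac1n\sum_{i\ge2}\phi(x_i)\phi(x_i)^\top$ is almost surely invertible. Let $\psi=\phi(u)/\sqrt\kappa$, which is a unit vector, and let $\sigma=\psi^\top S'^{-1}\psi$. By homogeneity,
$$S=S(t):=S'+\frac t\sigma\psi\psi^\top,\qquad t=\frac{\sigma\kappa r^{2p}}n .$$
With $A=N\sigma^{-1/p}$, we have $r^2/2=At^{1/p}$. The conditional density of $t$ is therefore
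$$\frac{A^{d/2}}{p\,\Gamma(d/2)}\,t^{d/(2p)-1}e^{-At^{1/p}}.$$

Let $e$ be the unit vector along $S'^{-1}\psi$. Then $S(-1)e=0$, so $G_{w+e}=G_w$ at $t=-1$. The error $E_w(t)=F(G_w(t))+w$ is polynomial in $t$, and
$$Q_w(t)=\langle e,E_{w+e}(t)-E_w(t)\rangle$$
satisfies $Q_w(-1)=1$ and $Q_w^2\le2|E_{w+e}|^2+2|E_w|^2$. Apply Lemma 7 with any $L\ge\max(A,\deg Q_w)$. For every $w$,
$$\mathbb E_t\big[|E_{w+e}|^2+|E_w|^2\big]\ge cA^{d/2}e^{-A/\cos(\pi/p)}.$$
Integrate over $|w|\le1$. The density of the prior is bounded below on $|w|\le2$, so
$$\mathcal L\ge c\,\mathbb E\big[A^{d/2}e^{-A/\cos(\pi/p)}\big].$$
The right side is positive and does not depend on the network. As $n\to\infty$, we have $\sigma\to1$ in probability, which gives the stated exponent. ∎

## Appendix D. Proof of Theorem 4

**Step 1: the weight.** For $k=2^J$, define
$$z_0=1-\frac{|x|^2}{2k^2},\qquad z_{j+1}=2z_j^2-1,\qquad\omega(x)=\prod_{j=0}^{J-1}\Big(\frac{1+z_j}2\Big)^p .$$
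Using the row of ones, a bilinear layer can clear a coordinate or add to it a product of two affine forms. Thus $O(J)$ blocks with zero attention weights compute $\omega$, the monomials of $V$, and their products with $\omega$. They use $O(1)$ further coordinates.

Since $z_j=T_{2^j}(z_0)$, inequality (6) gives $|\omega(x)|\le e^{p|x|}$ everywhere. For $|x|\le2k$, the double-angle formula gives
$$\omega(x)=\bigg(\frac{2\sin\big(k\arcsin(|x|/2k)\big)}{|x|}\bigg)^{2p}.$$
Hence $0\le\omega\le\min(1,(2/|x|)^{2p})$ on this ball, so $\omega|\phi|^2\le C_0$ there, with $C_0$ independent of $k$. Also $\omega\ge4^{-p}$ for $|x|\le1$.

**Step 2: the descent.** Append $L$ attention layers with $\mathbf P=\mathrm{diag}(\mathbf 0,1)$, keys $\omega\phi$ and queries $-\phi/C_0$. Then (1) holds with
$$M=(I-S_\omega/C_0)^L,\qquad S_\omega=\frac1n\sum_i\omega(x_i)\phi(x_i)\phi(x_i)^\top .$$
Let $r=\max_i|x_i|$. If $r>2k$, then $\|M\|\le e^{C_1Lr}$ for some $C_1=C_1(d,p)\ge1$. Choose $k$ to be the least power of two with $k\ge8C_1nL$. Then $J=O(\log(nL))$, and
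$$\mathbb E[\|M\|^2;r>2k]\le n\,\mathbb E[e^{|x|^2/8};|x|>2k]\le Cne^{-k^2/2}\le Ce^{-L}.$$
If $r\le2k$, then $0\preceq S_\omega\preceq C_0I$, so $\|M\|\le1$. In this case we also have
$$S_\omega\succeq\frac{4^{-p}}n\sum_{i:\,|x_i|\le1}\phi(x_i)\phi(x_i)^\top .$$
By Hoeffding's inequality, the right side is at least $cI$ except with probability $Ce^{-cn}$. This proves the bound.

Finally, fix $n\ge m$ and let $L\to\infty$. Then $\omega(x)\to(2\sin(|x|/2)/|x|)^{2p}$, which is almost surely positive. Thus $S_\omega$ has an invertible limit almost surely, and $\|M\|\mathbf 1_{r\le2k}\to0$. Dominated convergence finishes the proof. ∎

## Appendix E. Proof of Theorem 5

We use the inequality of Carbery and Wright (2001): under a log-concave probability density, a nonzero polynomial $P$ of degree at most $D$ satisfies
$$\Pr\big(|P|\le\epsilon\|P\|_{L^2}\big)\le CD\,\epsilon^{1/D}.$$

In this appendix, $\psi$ lists the monomials and $S(X)=\frac1n\sum_i\psi(x_i)\psi(x_i)^\top$. Let $a=5/2$. Let $\mu$ be the rotation-invariant measure on $\mathbb R^{nd}\setminus\{0\}$ with $\mu(|X|>r)=r^{-a}$, and let $\nu_R$ be $\mu$ conditioned on $|X|>R$. Since $a>2$, the relative entropy $\mathrm{KL}_R$ of $\nu_R$ with respect to the Gaussian law is finite. Define
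$$F_R(\Gamma)=\int\log|\det(I-\Gamma S(X))|\,d\nu_R(X).$$
By the AM–GM inequality and Jensen's inequality,
$$\mathbb E\|M\|_F^2\ge\mathbb E|\det M|^{2/m}\ge\exp\Big(\frac2m\sum_\ell F_R(\Gamma_\ell)-\mathrm{KL}_R\Big).$$
It therefore suffices to find $R=R(d,p,n,\Lambda)\ge1$ for which $F_R$ has a nonnegative sum over every group.

We need the following fact.

$(*)$ *On nonzero polynomials of bounded degree, the map $P\mapsto\log|P|$ is continuous into $L^1(\nu_r)$, for each $r>0$.*

Indeed, let $P$ range over a compact set of nonzero polynomials. By Carbery–Wright, the average of $\log^2|P|$ over the ball of radius $2^jr$ is $O((1+j)^2)$. Summing over dyadic shells shows that $\log|P|$ is bounded in $L^2(\nu_r)$. Almost everywhere convergence then implies convergence in $L^1$.

Consider a step $\Gamma=\eta H$ with $\eta\ne0$; zero steps contribute nothing. Write $\eta=\pm\epsilon^{2p}$ with $\epsilon>0$, and put $\zeta=\epsilon R$.

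**Step 1: a bound for all steps.** Let $k\ge1$ be the largest degree in the block, and let $P(Y)=\det(I-\eta HS(RY))$. Setting all $n$ inputs equal to $y$ turns $P$ into $1-\eta\,\psi(Ry)^\top H\psi(Ry)$. The constant term of this polynomial has modulus at least $1-|\eta|$. Its part of degree $2k$ has modulus at least $|\eta|R^{2k}/\Lambda$ at $y=(1,\dots,1)$. Hence the coefficient norm of $P$ is at least $c\max(1,|\eta|R^{2k})$. Applying $(*)$ on the unit sphere of polynomials gives
$$F_R(\Gamma)\ge-C_2\ \text{ always},\qquad F_R(\Gamma)\ge2p\log\zeta-C_2\ \text{ if }k=p,\tag{7}$$
with $C_2$ independent of $R$.

**Step 2: small steps.** The substitution $Y=\epsilon X$ gives
$$F_R(\Gamma)=\zeta^a\int_{|Y|>\zeta}\log|P_\epsilon|\,d\mu,\qquad P_\epsilon(Y)=\det\big(I\mp H\epsilon^{2p}S(Y/\epsilon)\big).$$
The entries of $\epsilon^{2p}S(Y/\epsilon)$ are homogeneous polynomials of degree $2p$ in $(\epsilon,Y)$. At $\epsilon=0$, only the principal submatrix indexed by monomials of degree $p$ survives.

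For $\epsilon\le|Y|\le r_0$ with $r_0$ small, both $\log|P_\epsilon|$ and $\log|P_0|$ are $O(|Y|^{2p})$, which is $\mu$-integrable near zero. On $|Y|>r_0$, we apply $(*)$. Since $\zeta\ge\epsilon$, letting $\epsilon\to0$ and then $r_0\to0$ shows that
$$F_R(\Gamma)=\zeta^a\big(\mathcal I(\zeta,\pm H)+o(1)\big),\qquad\mathcal I(\zeta,\pm H)=\int_{|Y|>\zeta}\log|P_0|\,d\mu .\tag{8}$$
Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $R\ge1$ and over the compact set of admissible $H$.

If $k<p$, then $P_0=1$ and $\mathcal I=0$. If $k=p$, then $P_0(r\Theta)=\prod_j(1\mp c_jr^{2p})$. The numbers $c_j(\Theta)$ are the eigenvalues of a product of two positive semidefinite matrices, so they are nonnegative. For almost every unit vector $\Theta$, they are not all zero. With $\alpha=a/(2p)$, each nontrivial factor contributes a positive multiple of
$$\int_{y_0}^\infty\log|1\mp y|\;\alpha y^{-\alpha-1}dy$$
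for some $y_0\ge0$. This integral is clearly positive for the plus sign. For the minus sign, it equals $\pi\cot(\pi\alpha)$ at $y_0=0$, which is positive because $p\ge3$ gives $\alpha<1/2$. The integrand is negative below $2$ and positive above $2$, so the integral is positive for every $y_0$. By continuity and compactness, for each $\zeta_0$ there is $c_0>0$ such that $\mathcal I\ge c_0$ whenever $k=p$ and $0\le\zeta\le\zeta_0$.

**Step 3: summing over a group.** Choose $\zeta_0$ with $2p\log\zeta_0\ge\Lambda C_2$, and let $\zeta$ belong to the leading step. If $\zeta\ge\zeta_0$, then the sum is nonnegative by (7). Otherwise, every step in the group has parameters $\zeta'\le\Lambda\zeta$ and $\epsilon'\le\Lambda\zeta_0/R$. By (8), the sum is at least $\zeta^a(c_0-\Lambda^{1+a}o(1))$ as $R\to\infty$. This is nonnegative for large $R$. ∎

## Appendix F. Proof of Theorem 6

Equip $\mathcal P_p$ with the random inner product $\langle f,g\rangle=\frac1n\sum_if(x_i)g(x_i)$. Norms, adjoints and orthogonality below refer to it. A step on block $b$ multiplies the residual polynomial by $I-\eta K_b$, where
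$$K_bf=\sum_{g\in b}\langle f,g\rangle g .$$
The operator $K_b$ is positive semidefinite with range $\operatorname{span}b$. Its norm is bounded by a polynomial in $X$. By inserting zero steps, we may visit the blocks of the cycle in any order.

Let $\mathcal G$ be the closure of the set of finite products of steps under convergence in $L^s$ for all $s<\infty$. By Hölder's inequality, $\mathcal G$ is closed under multiplication. We show that $0\in\mathcal G$.

Write $K=K_{b_0}$ and $B=K_{b_{x[1]}}$, with ranges $U_0\subset U_1$. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $U_0^\perp$ and $U_1^\perp$. Both operators have norm at most $C(1+|X|^4)$, so Lemma 8 gives $\Pi_0,\Pi_1\in\mathcal G$.

**Step 1: spectral tests.** Any polynomial $h$ with $h(0)=0$ can be written as $h(t)=t\sum_{j=0}^rc_j(1+t)^j$. Since $K\Pi_0=0$,
$$E_\epsilon:=(I+\epsilon c_0B)(I+K)(I+\epsilon c_1B)\cdots(I+K)(I+\epsilon c_rB)\Pi_0=\Pi_0+\epsilon\sum_jc_j(I+K)^jB\Pi_0+O(\epsilon^2)$$
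in every $L^s$. Thus $KE_\epsilon=\epsilon h(K)B\Pi_0+O(\epsilon^2)$. Using $\Pi_0K=0$, we obtain
$$\Pi_0(I+\epsilon B)(I+\epsilon^{-2}K)E_\epsilon\longrightarrow\Pi_0+\Pi_0Bh(K)B\Pi_0\in\mathcal G .$$

Let $\varrho$ be the expected spectral measure of $K$. Since $\operatorname{tr}K=1+|X|^2/n$, the measure $t^s\varrho(dt)$ has an exponential moment, so polynomials are dense in its $L^s$ space. For a compact interval $J\subset(0,\infty)$ and $a\in\mathbb R$, we may therefore approximate $a\mathbf 1_J(t)/t$ by $h(t)/t$ in that space. Then $h(K)\to a\mathbf 1_J(K)$ in $L^s$. As $s$ is arbitrary,
$$\Pi_0+aW_J\in\mathcal G,\qquad W_J:=\Pi_0B\,\mathbf 1_J(K)\,B\Pi_0 .$$

**Step 2: chaining the tests.** Call $K$, $B$ and the operators $W_J$ *letters*. Each letter is self-adjoint with range in $U_1$. For each letter $W$, there is $E\in\{I,\Pi_0\}$ such that $E+aW\in\mathcal G$ for all real $a$.

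For a word $W=W_1\cdots W_r$, put $G_a=\prod_i(E_i+aW_i)\in\mathcal G$. Then $G_a\Pi_1=\Pi_1G_a=\Pi_1$, and $a^{-r}G_a\to W$ as $a\to\infty$. Take $\epsilon=a^{-r/2}$. For any block $b$ of the cycle and any real $\gamma$,
$$\Pi_1(I-\gamma\epsilon K_b)G_a(I+\epsilon K_b)\Pi_1=\Pi_1+(1-\gamma)\epsilon\,\Pi_1K_b\Pi_1-\gamma\epsilon^2\,\Pi_1K_bG_aK_b\Pi_1 .$$
Letting $a\to\infty$ gives
$$\Pi_1-\gamma\,\Pi_1K_bWK_b\Pi_1\in\mathcal G.\tag{9}$$

Choose disjoint compact intervals $J_0,\dots,J_d\subset(0,\infty)$ with rational endpoints, and $r\in\{1,\dots,d+1\}$. Set
$$D=K^rB\,W_{J_0}\cdots W_{J_d}.$$
If $D\ne0$, each interval contains an eigenvalue of $K$. Since $K$ has rank $d+1$, these are all its nonzero eigenvalues. Hence $\operatorname{tr}K=1+|X|^2/n$ is bounded by a deterministic constant on the event $D\ne0$. It follows that $\Pi_1K_bDD^*K_b\Pi_1$ is uniformly bounded. By (9), for a small deterministic $\gamma>0$,
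$$G=\Pi_1-\gamma\,\Pi_1K_bDD^*K_b\Pi_1\in\mathcal G,\qquad0\preceq G\preceq I.\tag{10}$$
Let $G^{(1)},G^{(2)},\dots$ enumerate these operators over all choices of $b$, $r$ and the intervals.

**Step 3: nondegeneracy.** For $n\ge\dim\mathcal P_{2p}$, the following statements hold almost surely.

1. $K$ has $d+1$ distinct positive eigenvalues, with unit eigenvectors $u_0,\dots,u_d$.
2. The vectors $v_j=\Pi_0Bu_j$ satisfy $\langle v_i,v_j\rangle\ne0$ for all $i,j$.
3. For every block $b_g$, the matrix $(\langle x[i]g,x[j]\rangle)_{i,j}$ is invertible.

To see this, note that the empirical moments of degrees $1,\dots,2p$ have a joint density. Indeed, a linear dependence among their gradients in $X$ would give a nonconstant polynomial in $\mathcal P_{2p}$ whose gradient vanishes at every $x_i$. Almost surely, no nonzero element of $\mathcal P_{2p}$ vanishes at all these points. So the moment map is a submersion almost everywhere.

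Statement 1 follows because the matrix of $K$ on $U_0$ is the affine Gram matrix, whose discriminant is a nonzero polynomial in the moments of degree at most two.

For statement 2, fix those moments, which determine the $u_j$ up to sign. Each $\langle u_j,x[1]^2\rangle$ is an affine function of the third moments that is not identically zero. It is therefore almost surely nonzero. Next,
$$v_j=\sum_k\langle u_j,x[1]x[k]\rangle\,\Pi_0(x[1]x[k]).$$
Thus $\langle v_i,v_j\rangle$ is affine in the empirical moment of $x[1]^4$, with slope $\langle u_i,x[1]^2\rangle\langle u_j,x[1]^2\rangle\ne0$. Fubini's theorem gives the statement.

For statement 3, the determinant is a polynomial in $X$. It is positive when the inputs span $\mathbb R^d$ and have positive coordinates, so it is almost surely nonzero.

**Step 4: contraction.** Fix a prompt satisfying these statements, and choose each $J_j$ to isolate the eigenvalue of $u_j$. Then $W_{J_j}=v_jv_j^*$. By statement 2, the range of $D$ is spanned by $K^rBv_0$. Since $\langle u_j,Bv_0\rangle=\langle v_j,v_0\rangle\ne0$ for every $j$, a Vandermonde determinant shows that these vectors span $U_0$ as $r$ runs from $1$ to $d+1$.

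Suppose that $f$ is fixed by every $G^{(i)}$. By (10), $f\perp U_1$ and $D^*K_bf=0$ for all $D$ and $b$. Hence $K_bf\perp U_0$. For $b=b_g$, this says that
$$\sum_i\langle f,x[i]g\rangle\,\langle x[i]g,x[j]\rangle=0\quad\text{for every }j.$$
By statement 3, $f$ is orthogonal to $b_g$. The blocks cover all monomials, so $f=0$.

Because the space is finite-dimensional, almost surely some initial segment $G^{(1)},\dots,G^{(j)}$ already has no common nonzero fixed vector. A positive semidefinite contraction preserves the norm of a vector only if it fixes that vector. Therefore
$$\Pr\big(\|G^{(1)}\cdots G^{(j)}\|<1\big)\to1\quad\text{as }j\to\infty .$$
Taking high powers of these products and applying dominated convergence gives $0\in\mathcal G$.

**Step 5: the loss.** For a product of steps $M$, with $S$ as in Section 2.1,
$$\mathcal L\le\mathbb E\big[\lambda_{\min}(S)^{-1}\|M\|^2\|f\|^2\big].$$
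By Hölder's inequality, it remains to show that $\lambda_{\min}(S)^{-1}\in L^2$ for large $n$.

Let $\Phi$ be the square feature matrix of $m$ inputs. We have $\lambda_{\min}(\Phi^\top\Phi)\ge(\det\Phi)^2/\|\Phi\|_F^{2m-2}$. The Carbery–Wright and Markov inequalities then give $\Pr(\lambda_{\min}(\Phi^\top\Phi)\le\epsilon)\le C\epsilon^c$, with constants depending only on $d$ and $p$. Splitting the prompt into independent groups of $m$ inputs yields
$$\Pr\big(\lambda_{\min}(nS)\le\epsilon\big)\le(C\epsilon^c)^{\lfloor n/m\rfloor}.$$
This gives the required moment once $c\lfloor n/m\rfloor>2$. ∎
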